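# How Many Triangle Inequalities Does the Sparsest Cut SDP Need? Tight Limits for Constraint Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sample conditional gradient methods solve the sparsest cut semidefinite program (SDP) while touching one of its $\Theta(n^3)$ triangle inequalities per iteration. We determine how far any sampling rule could improve such methods. Certifying the optimal value to relative accuracy $\varepsilon$ can require $\Omega(\min\{n/\varepsilon^2,n^2\})$ inequalities, even if they are chosen with full knowledge of the graph. Certifying it within a large factor $\alpha$ can require $\Omega(n/\alpha)$. Both bounds are tight up to absolute constants for the expander-flow bound of Arora, Rao and Vazirani. In particular, every graph has $O(n)$ triangle inequalities that already give the $O(\sqrt{\log n})$ approximation guarantee. We also show that the loss from using fewer inequalities multiplies the integrality gap of the full SDP.

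## 1 INTRODUCTION

Let $G$ be a connected weighted graph on $n$ vertices with Laplacian $L$. We study the following family of SDPs:

$$
\lambda_T(G)\triangleq\min_{W\in\mathcal W}\Big\{f(W)\triangleq\tfrac2n\langle L,W\rangle\ :\ \langle\Pi,W\rangle=\tfrac n2,\quad \langle A_\tau,W\rangle\le0\ \ \forall\tau\in T\Big\}. \tag{1}
$$

Here $\mathcal W=\{W\succeq0:\operatorname{Tr}W\le n\}$ and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. The set $T$ consists of triples $\tau=(i,j,k)$ of distinct vertices. If $W$ is the Gram matrix of vectors $v_x$, the constraint $\langle A_\tau,W\rangle\le 0$ is the triangle inequality

$$\|v_i-v_k\|^2\le\|v_i-v_j\|^2+\|v_j-v_k\|^2 .$$

With all $m=n(n-1)(n-2)/2$ inequalities, Problem (1) is the uniform sparsest cut relaxation of Arora, Rao and Vazirani (2009). We denote its value by $\lambda(G)$.

### Application Focus: One-Sample Methods

Dresdner et al. (2022) use this relaxation as a test problem for H-SAG-CGM/v2, a conditional gradient method (CGM) that reads one random constraint per iteration. They prove an $O(\varepsilon^{-2})$ iteration bound and emphasize that no full pass over the constraints is needed.

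One could try to improve the method with a better estimator, importance sampling, or greedy selection of violated constraints. All such variants share a limit. After $k$ iterations their multipliers are supported on a set $T$ of at most $k$ constraints, so they certify no lower bound above $\lambda_T(G)$. We ask how large $T$ must be when it is chosen in the best possible way.

**Contributions.**

▷ We construct a graph on which every set of $k\le n^2/16$ inequalities leaves a relative error $\Omega(\min\{1,\sqrt{n/k}\})$. The same graph gives a primal lower bound for every randomized algorithm that reads $k$ constraints. Thus the exponent in $\varepsilon^{-2}$ cannot be improved, and it must come with a factor of order $n$.

▷ We prove a matching sparsification theorem with no logarithmic loss. This determines the number of inequalities needed to approximate the expander-flow bound within any factor up to $n/20$ (Theorem 4.1).

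▷ We show that the best $N\le cn$ inequalities can have an integrality gap of order $n/N$ times the worst gap of the full SDP on $N$ vertices (Theorem 4.2).

| Target | Carathéodory's theorem | This paper |
|---|---|---|
| Flow bound within $1+\varepsilon$, $\varepsilon\le1$ | $O(n^2)$ | $\Theta(\min\{n/\varepsilon^2,n^2\})$ |
| Flow bound within $\alpha\in[2,n/20]$ | $O(n^2)$ | $\Theta(n/\alpha)$ |
| Integrality gap $O(\sqrt{\log n})$ | $O(n^2)$ | $O(n)$ |

*Table 1: Worst-case number of triangle inequalities, chosen after seeing the graph. The lower bounds also hold when the target is $\lambda(G)$.*

## 2 RELATED WORK

**CGM with Sampled Constraints.** Vladarean et al. (2020) introduced homotopy CGMs that sample constraints. Dresdner et al. (2022) combined this framework with the estimator of Négiar et al. (2020). They support the optimality of their rate by the lower bound of Lan (2013), which counts linear minimization calls on a specially built objective. Our bounds count constraints, concern the sparsest cut problem itself, and allow unlimited linear minimization.

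**Flow Certificates.** Arora et al. (2009) certify expansion by routing an expander in $G$. Khandekar et al. (2009), Arora and Kale (2007) and Sherman (2009) compute such flows quickly. These certificates consist of paths, and one path can stand for $n-2$ triangle inequalities. For the number of triangle inequalities, the only general bound we know of is $O(n^2)$, from dimension counting. Shihab et al. (2026) record the analogous bound for the correlation clustering linear program.

**Spectral Sparsification.** Batson, Spielman and Srivastava (2012) approximate any Laplacian with $O(n/\varepsilon^2)$ edges. De Carli Silva et al. (2016) extend this to sums of positive semidefinite matrices, and Cohen et al. (2016) replace the dimension by a trace. Lemma B.1 is a one-sided variant of their barrier argument. The two regimes in Table 1 resemble the Alon–Boppana bound for sparsifiers (Srivastava and Trevisan, 2018) and the trade-off for ultrasparsifiers (Kolla et al., 2010). Those results count edges of the objective, which is a different resource: one of our hard graphs is a tree. We also borrow the use of effective resistances from Spielman and Srivastava (2011), and the cutting of paths at random vertices from Ullman and Yannakakis (1991).

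**Integrality Gaps.** The gap of the full SDP is $O(\sqrt{\log n})$ (Arora et al., 2009) and can be $\exp(\Omega(\sqrt{\log\log n}))$ (Kane and Meka, 2013). A recent preprint (OpenAI, 2026) gives $\Omega(\sqrt{\log n}/(\log\log n)^3)$ along a sequence of $n$. None of our proofs depends on these lower bounds.

## 3 PRELIMINARIES

**Notation.** The symbols $c,C$ denote positive absolute constants that may change from line to line. Let $L_{xy}=(e_x-e_y)(e_x-e_y)^\top$ and $d(x,y)=\langle L_{xy},W\rangle$. For $\tau=(i,j,k)$,

$$A_\tau=L_{ik}-L_{ij}-L_{jk},\qquad \langle A_\tau,W\rangle=-2\langle v_i-v_j,\,v_k-v_j\rangle .$$

We identify $(i,j,k)$ with $(k,j,i)$. A matrix $W\succeq0$ *satisfies* $T$ if $\langle A_\tau,W\rangle\le0$ for all $\tau\in T$. Note that

$$\langle\Pi,W\rangle=\frac1n\sum_{x<y}d(x,y)=\min_z\sum_x\|v_x-z\|^2 .$$

Centering and rescaling the vectors shows that $\lambda_T(G)$ is the minimum of $\langle L,W\rangle/\langle\Pi,W\rangle$ over all $W\succeq 0$ that satisfy $T$ and have $\langle\Pi,W\rangle>0$.

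Let $w(\partial S)$ be the weight of the edges leaving $S$. The sparsity and the edge expansion of $G$ are

$$\Phi(G)=\min_S\frac{n\,w(\partial S)}{|S|(n-|S|)},\qquad h(G)=\min_S\frac{w(\partial S)}{\min\{|S|,n-|S|\}} .$$

They obey $h\le\Phi\le2h$.

### 3.1 Flows

A *flow* $\mathcal F$ is a finite family of simple paths $\pi$ in the complete graph, with weights $\omega_\pi>0$. We write $|\pi|$ for the number of edges of $\pi$. The load and demand Laplacians of $\mathcal F$ are

$$L_{\mathcal F}=\sum_\pi\omega_\pi\sum_{xy\in\pi}L_{xy},\qquad D_{\mathcal F}=\sum_\pi\omega_\pi L_{\mathrm{start}(\pi)\,\mathrm{end}(\pi)} .$$

The flow *fits in* $G$ if the total weight of the paths through each edge is at most that edge's weight in $G$. The *flow bound* $\varphi(G)$ is the largest $\mu$ such that $D_{\mathcal F}\succeq\mu\Pi$ for some flow that fits in $G$.

The matrix $D_{\mathcal F}-L_{\mathcal F}$ is a nonnegative combination of the $A_\tau$, and cuts satisfy all triangle inequalities. This gives the first two inequalities in

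$$\varphi(G)\le\lambda(G)\le\Phi(G)\le C\sqrt{\log n}\;\varphi(G). \tag{2}$$

The last one is the expander flow theorem of Arora et al. (2009). See Sherman (2009, Section 1) for this formulation.

### 3.2 Two Standard Facts

For a Laplacian $B$, the effective resistance $r_B(x,y)=\operatorname{Tr}(B^+L_{xy})$ is a metric on each connected component (Klein and Randić, 1993). We write $r_B(\pi)$ for its sum over the edges of $\pi$.

Every weighted graph on $b$ vertices with Laplacian $L$ has a reweighted subgraph with at most $C_1b$ edges and Laplacian $L'$ such that $L\preceq L'\preceq2L$. Here $C_1$ is an absolute constant (Batson et al., 2012).

## 4 LOWER BOUNDS & MATCHING CERTIFICATES

### 4.1 Two Hard Graphs

The first graph handles high accuracy. Fix a vertex $o$ and split the other vertices into sets $X,Y$ whose sizes differ by at most one. Send weight $1/n$ between every pair of vertices. Pairs in $X\times Y$ are routed through $o$, and all other pairs are routed directly. Let $G_n$ be the graph whose edge weights are the resulting loads. Its Laplacian is

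$$L=\Pi-\frac1n\sum_{x\in X,\,y\in Y}A_{(x,o,y)} . \tag{3}$$

**Lemma 4.1.** *Let $n\ge20$. Then $\varphi(G_n)=\lambda(G_n)=\Phi(G_n)=1$. If $|T|\le N$ and $1\le N\le n^2/16$, then*

$$\lambda_T(G_n)\le1-\tfrac1{32}\min\{1,\sqrt{n/N}\}.$$

The second graph, a subdivided star, handles low accuracy.

**Lemma 4.2.** *Let $1\le\alpha\le n/20$. There is an unweighted tree $G$ on $n$ vertices for which $\lambda_T(G)\ge\varphi(G)/\alpha$ implies $|T|\ge n/(100\alpha)$.*

Both lemmas are proved in Appendix A.

**Discussion.** By (3), the value of $G_n$ follows from a single triangle inequality between $o$ and the centroids of $X$ and $Y$. The centroids are not vertices, so this inequality must be assembled from the available ones. A sparse selection can be evaded by slightly correlating the selected pairs.

### 4.2 Sparsifying a Flow

**Lemma 4.3.** *Let $\mathcal F$ be a flow on $n$ vertices and let $\alpha>1$. There is a set $T$ with $|T|\le C\min\{n^2,\ n\alpha/(\alpha-1)^2\}$ such that every $W\succeq0$ satisfying $T$ obeys*

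$$\langle D_{\mathcal F},W\rangle\le\alpha\,\langle L_{\mathcal F},W\rangle .$$

The proof is in Appendix B.

**Discussion.** Keeping $O(n)$ paths would not suffice, because their total length can be quadratic. Instead we shorten all paths in stages and sparsify the inequalities used at each stage. The next stage starts from the *unsparsified* flow, and the constraint $W\succeq0$ absorbs the mismatch. The selected triples therefore need not fit together into paths.

### 4.3 The Number of Inequalities

Let $N(n,\alpha)$ be the least $N$ such that every connected weighted graph on $n$ vertices has a set $T$ with $|T|\le N$ and $\lambda_T(G)\ge\varphi(G)/\alpha$.

**Theorem 4.1.** *For all $1<\alpha\le n/20$,*

$$c\min\Big\{n^2,\frac{n\alpha}{(\alpha-1)^2}\Big\}\le N(n,\alpha)\le C\min\Big\{n^2,\frac{n\alpha}{(\alpha-1)^2}\Big\}.$$

*The upper bound holds for every $\alpha>1$. The lower bound also holds with $\lambda(G)$ in place of $\varphi(G)$.*

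The graph $G_n$ also limits algorithms that return only a primal point. For a list $T$ of triples, possibly with repetitions, define

$$\operatorname{viol}(W)=\Big|\tfrac2n\langle\Pi,W\rangle-1\Big|+\frac1{|T|}\sum_{\tau\in T}\langle A_\tau,W\rangle_+ .$$

**Corollary 4.1.** *Let $n\ge20$ and $n/2\le k\le n^2/32$. There is a distribution on lists $T$ of $2k$ triples with the following property. Any randomized algorithm that knows $G_n$, adaptively reads at most $k$ entries of $T$, and returns $W\in\mathcal W$ has*

$$\mathbb E\big[f(W)-\lambda_T(G_n)\big]+\mathbb E[\operatorname{viol}(W)]\ge\frac1{46}\sqrt{\frac nk}.$$

See Appendix C for both proofs.

**Discussion.** Run H-SAG-CGM/v2 on $G_n$ with all $m$ constraints and an initially zero table. Allow any sampling rule, step sizes and smoothing schedule. For $\varepsilon<1/32$, its table cannot certify accuracy $\varepsilon$ before $c\min\{m^{1/3}\varepsilon^{-2},m^{2/3}\}$ iterations.

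In Corollary 4.1, $\operatorname{viol}(W)$ is at most the Euclidean infeasibility used by Dresdner et al. (2022). So no one-sample method can guarantee a primal error of smaller order than $\sqrt{n/k}$ on all instances of (1), for $k$ in the stated range. This does not contradict their theorem, whose constants depend on the instance. It gives a lower limit for those constants.

### 4.4 The Integrality Gap

Let $g(b)$ be the supremum of $\Phi/\lambda$ over connected weighted graphs on $b$ vertices. For graphs on $n$ vertices, define

$$\operatorname{gap}(n,N)=\sup_G\ \min_{|T|\le N}\ \frac{\Phi(G)}{\lambda_T(G)} .$$

**Theorem 4.2.** *For all $N\ge1$,*

$$\operatorname{gap}(n,N)\le C\Big(1+\frac nN\Big)\sqrt{\log n}.$$

*Conversely, for $3\le N\le cn$,*

$$\operatorname{gap}(n,N)\ge c\,\frac nN\,g(N).$$

The proof is in Appendix D.

**Discussion.** Taking $N=n$ shows that $n$ inequalities retain the $O(\sqrt{\log n})$ guarantee. Below that number the two losses multiply. Given the bound of OpenAI (2026), the two sides agree up to a factor $O((\log\log n)^3)$ whenever $N$ lies in their sequence and $n\le N^{O(1)}$.

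## 5 CONCLUSION

No rule for choosing constraints can certify the sparsest cut SDP to accuracy $\varepsilon$ on all graphs with fewer than order $\min\{n/\varepsilon^2,n^2\}$ triangle inequalities. That many always suffice for the flow bound.

Two questions remain open. Our upper bound is relative to $\varphi(G)$, and we do not know whether it holds relative to $\lambda(G)$. Our construction also starts from an optimal flow, and we do not give a one-sample method that finds such a set as it runs.

---

# Supplementary Material

## A Proofs for the Hard Graphs

### A.1 Proof of Lemma 4.1

The flow defining $G_n$ has demand Laplacian $\Pi$, so $\varphi\ge1$. For the cut $\{x\}$ with $x\in X$, every term of the sum in (3) vanishes, so $\Phi\le1$. By (2), all three values equal one.

Let $\Gamma=\{(x,y)\in X\times Y:(x,o,y)\in T\}$ and $\gamma=\frac12\min\{1,\sqrt{n/N}\}$. Define

$$v_o=0,\qquad v_x=e_x+\sqrt\gamma\,e_o+\gamma\!\!\sum_{y:(x,y)\in\Gamma}\!\!e_y\quad(x\in X),\qquad v_y=e_y-\sqrt\gamma\,e_o\quad(y\in Y).$$

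We check the sign of $\langle v_i-v_j,v_k-v_j\rangle$. A coordinate contributes negatively only if its value at $j$ lies strictly between its values at $i$ and $k$.

▷ If $j\in Y$, every coordinate takes its largest or smallest value at $j$. The inequality holds.

▷ If $j\in X$, coordinate $j$ contributes $1$. A negative contribution requires a coordinate $y\in Y\cap\{i,k\}$ and equals $-\gamma(1-\gamma)$. The sum is at least $1-2\gamma\ge0$.

▷ If $j=o$, the expression is $\langle v_i,v_k\rangle$. It is positive within $X$ and within $Y$, zero on $\Gamma$, and $-\gamma$ on $(X\times Y)\setminus\Gamma$.

Hence the Gram matrix $W$ satisfies $T$. We have

$$0<\langle\Pi,W\rangle\le\operatorname{Tr}W\le(1+\gamma)n+\gamma^2N\le2n .$$

Since $|X||Y|\ge n^2/8$ and $|\Gamma|\le n^2/16$, equation (3) gives

$$\langle\Pi-L,W\rangle=\frac{2\gamma}n\big(|X||Y|-|\Gamma|\big)\ge\frac{\gamma n}8 .$$

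Therefore $\lambda_T\le1-\gamma/16$. ∎

### A.2 Proof of Lemma 4.2

Let $\ell=\lceil12\alpha\rceil$, so that $\ell\le13\alpha\le n-1$. Attach $\lfloor(n-1)/\ell\rfloor$ legs of $\ell$ edges to a center. Put any remaining vertices on one shorter leg.

Each edge separates at most $\ell$ vertices from the rest. So the flow sending $1/(n\ell)$ between every pair fits in $G$, and $\varphi\ge1/\ell$.

Suppose that no non-central vertex of some full leg occurs in $T$. Let $v_x\in\mathbb R$ be the distance to the center on that leg, and let $v_x=0$ elsewhere. This satisfies $T$, and

$$\langle L,W\rangle=\ell,\qquad\langle\Pi,W\rangle\ge\sum_{i=0}^\ell(i-\ell/2)^2>\ell^3/12 .$$

Thus $\lambda_T<12/\ell^2\le\varphi/\alpha$. Consequently, $\lambda_T\ge\varphi/\alpha$ forces $3|T|\ge\lfloor(n-1)/\ell\rfloor\ge(n-1)/(26\alpha)$. The claim follows because $n\ge20$. ∎

## B Proof of Lemma 4.3

We need three auxiliary lemmas.

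### B.1 One-Sided Sparsification

**Lemma B.1.** *Let $A_i,Q_i$ be finitely many symmetric matrices with $-Q_i\preceq A_i\preceq Q_i$, and let $A,Q$ be their sums. Let $B\succeq0$ have range containing that of $Q$. Put $\kappa=\operatorname{Tr}(B^+Q)$ and let $0<\theta\le\frac12$. There are weights $s_i\ge0$, at most $8\kappa/\theta^2$ of them nonzero, such that*

$$\sum_is_iA_i\succeq A-\theta(Q+B).$$

*Proof.* Each $A_i$ vanishes on $\ker Q_i$. We may therefore restrict to the range of $B$ and assume $B\succ0$. Discard the indices with $Q_i=0$. If $4\kappa\le\theta^2$, then $A\preceq Q\preceq\kappa B\preceq\theta B$, and $s=0$ works.

Otherwise let $N=\lceil4\kappa/\theta^2\rceil\le8\kappa/\theta^2$. Call $M$ *good* if $M\succ0$ and $\operatorname{Tr}(M^{-1}Q)\le\theta/4$. The matrix $M_0=N\theta B$ is good. We claim that every good $M$ has a good successor of the form

$$M'=M+\theta Q-A+A_i/p_i,\qquad p_i>0 .$$

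After $N$ steps, dividing $M_N\succ0$ by $N$ proves the lemma.

To prove the claim, write $\tilde R=M^{-1/2}RM^{-1/2}$ for any matrix $R$, and let $\psi=\operatorname{Tr}\tilde Q\le\theta/4$. Draw $i$ with probability $p_i=\operatorname{Tr}(\tilde Q_i)/\psi$. We have $\tilde A_i=\tilde Q_i^{1/2}K_i\tilde Q_i^{1/2}$ for a symmetric $K_i$ with $\|K_i\|\le1$. Hence $\tilde A_i^2\preceq\operatorname{Tr}(\tilde Q_i)\,\tilde Q_i$, and

$$\|\tilde A_i/p_i\|\le\psi,\qquad\mathbb E[\tilde A_i/p_i]=\tilde A,\qquad\mathbb E[(\tilde A_i/p_i)^2]\preceq\psi\tilde Q .$$

Let $Z=\theta\tilde Q-\tilde A+\tilde A_i/p_i$, so that $M'=M^{1/2}(I+Z)M^{1/2}$. Then $\|Z\|\le3\psi<\frac12$, so $M'\succ0$. Moreover,

$$\mathbb EZ=\theta\tilde Q,\qquad \mathbb EZ^2\preceq\theta^2\tilde Q^2+\psi\tilde Q\preceq2\psi\tilde Q .$$

Using $(I+Z)^{-1}\preceq I-Z+2Z^2$, we obtain

$$\mathbb E\operatorname{Tr}(M'^{-1}Q)=\mathbb E\operatorname{Tr}\big((I+Z)^{-1}\tilde Q\big)\le\psi-(\theta-4\psi)\operatorname{Tr}\tilde Q^2\le\psi .$$

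So some index $i$ makes $M'$ good. ∎

### B.2 Flows with Short Paths

**Lemma B.2.** *Let $\mathcal F$ be a flow, $B\succeq L_{\mathcal F}$ a Laplacian, and $0<\theta\le1$. Put $\Lambda=\sum_\pi\omega_\pi|\pi|\,r_B(\pi)$. There is a set $T$ with $|T|\le C\Lambda/\theta^2$ such that every $W\succeq0$ satisfying $T$ obeys*

$$\langle D_{\mathcal F},W\rangle\le\langle L_{\mathcal F}+\theta B,W\rangle .$$

*Proof.* At stage $q=0,1,\dots$, pair up consecutive edges on every path, leaving at most one edge unpaired. Replace each pair $ij,jk$ by the edge $ik$. Let $H_q$ be the load Laplacian before stage $q$. Then $H_0=L_{\mathcal F}$, and eventually $H_q=D_{\mathcal F}$.

To a pair $ij,jk$ on $\pi$, associate the matrix $\omega_\pi A_{(i,j,k)}$ and the dominating matrix $\omega_\pi(L_{ij}+L_{jk})$. They meet the hypothesis of Lemma B.1 because $0\preceq L_{ik}\preceq2(L_{ij}+L_{jk})$. The range condition holds because each path lies in one component of $B$.

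The sums at stage $q$ satisfy $A=H_{q+1}-H_q$ and $Q\preceq H_q$. Only paths of original length greater than $2^q$ take part. Since $r_B$ is a metric, shortcuts do not increase the resistance length of a path. Hence

$$\operatorname{Tr}(B^+Q)\le\sum_{|\pi|>2^q}\omega_\pi r_B(\pi)\le2^{-q}\Lambda .$$

Apply Lemma B.1 at each stage with $\theta_q=\frac\theta{16}(\frac34)^q$, and let $T$ collect the selected triples. Then

$$|T|\le\sum_q\frac{8\cdot2^{-q}\Lambda}{\theta_q^2}=\frac{2048\,\Lambda}{\theta^2}\sum_q(8/9)^q\le \frac{C\Lambda}{\theta^2}.$$

If $W\succeq0$ satisfies $T$, the selected sum at each stage has nonpositive inner product with $W$. Thus

$$\langle H_{q+1}+B,W\rangle\le(1+\theta_q)\langle H_q+B,W\rangle .$$

Finally, $\prod_q(1+\theta_q)\le e^{\theta/4}\le1+\theta/2$ and $H_0+B\preceq2B$, which gives the claim. ∎

### B.3 Reducing the Number of Vertices

For a vertex set $U$, let $\mathcal F_U$ be the flow obtained by skipping, on every path, all interior vertices outside $U$. It has the same demand Laplacian as $\mathcal F$.

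**Lemma B.3.** *Let $\mathcal F$ be a flow on $n$ vertices, $t\ge1$ an integer, and $0<\theta\le1$. There are sets $U$ and $T$ with $|U|\le n/(2t)$ and $|T|\le Cn/(t\theta^2)$ such that every $W\succeq0$ satisfying $T$ obeys*

$$\langle L_{\mathcal F_U},W\rangle\le(1+\theta)\,t\,\langle L_{\mathcal F},W\rangle .$$

*Proof.* Put each vertex in $U$ independently with probability $p=1/(8t)$. Cut every path into *pieces* at its interior vertices in $U$. Divide a piece of $s$ edges into $\lceil s/t\rceil$ blocks of at most $t$ consecutive edges, and replace each block by one edge.

The shortened pieces, each with the weight of its path, form a flow $\mathcal G$ with $D_{\mathcal G}=L_{\mathcal F_U}$. By the Cauchy–Schwarz inequality, $L_{\mathcal G}\preceq B\triangleq tL_{\mathcal F}$.

For an edge $e$ of a path $\pi$ in $\mathcal F$, let $s(\pi,e)$ be the length of the piece containing it. Since $\pi$ is simple, $\mathbb E\,s(\pi,e)\le1+2(1-p)/p\le16t$. By the metric property, the quantity $\Lambda$ of Lemma B.2 for $\mathcal G$ satisfies

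$$\Lambda\le\sum_{\pi\in\mathcal F}\omega_\pi\sum_{e\in\pi}\Big(1+\frac{s(\pi,e)}t\Big)r_B(e).$$

The matrix $B$ does not depend on $U$, so $\mathbb E\Lambda\le17\operatorname{Tr}(B^+L_{\mathcal F})\le17n/t$.

By Markov's inequality, $\Lambda\le34n/t$ and $|U|\le n/(2t)$ hold together with probability at least $1/4$. Fix such a $U$ and apply Lemma B.2 to $\mathcal G$ and $B$. ∎

### B.4 Completing the Proof

**Small factors.** We prove the following by induction on $n$, for a suitable absolute constant $K$: for every $0<\varepsilon\le1$, the factor $e^\varepsilon$ is achieved with at most $Kn/\varepsilon^2$ triples. For $n\le2$ we have $D_{\mathcal F}=L_{\mathcal F}$. For $n\ge3$ we proceed in three steps.

1. Apply Lemma B.3 with $t=1$ and $\theta=\varepsilon/8$. This uses $Cn/\varepsilon^2$ triples and gives $|U|\le n/2$.

2. On each path of $\mathcal F_U$ with at least three edges, call the part between the first and last edges its *middle*. The middles form a flow on $U$. Apply the induction hypothesis to it with parameter $3\varepsilon/4$, using at most $\frac89Kn/\varepsilon^2$ triples. Let $\mathcal F'$ be $\mathcal F_U$ with each middle replaced by one edge. These triples imply $\langle L_{\mathcal F'},W\rangle\le e^{3\varepsilon/4}\langle L_{\mathcal F_U},W\rangle$.

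3. Every path of $\mathcal F'$ has at most three edges, and $D_{\mathcal F'}=D_{\mathcal F}$. Apply Lemma B.2 with $B=L_{\mathcal F'}$ and $\theta=\varepsilon/8$. Here $\Lambda\le3\operatorname{Tr}(B^+B)\le3n$, so this uses $Cn/\varepsilon^2$ triples.

The three factors multiply to at most $e^\varepsilon$. The number of triples is at most $(2C+\frac89K)n/\varepsilon^2$, so $K=18C$ closes the induction. Taking $\varepsilon=\min\{1,\ln\alpha\}$ gives the bound $Cn\alpha/(\alpha-1)^2$ for $1<\alpha<17$.

**Large factors.** For $\alpha\ge17$, let $t=\lfloor\alpha/17\rfloor$. Apply Lemma B.3 with this $t$ and $\theta=1$. Apply the previous case with $\varepsilon=1$ to the middles, which lie on at most $n/(2t)$ vertices. The remaining paths have at most three edges, so $D_{\mathcal F}\preceq3L_{\mathcal F'}$ with no further triples. The total factor is $2t\cdot e\cdot3\le\alpha$, and the number of triples is $O(n/t)=O(n/\alpha)$.

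**The quadratic bound.** The matrix $D_{\mathcal F}-L_{\mathcal F}$ lies in the cone generated by the $A_\tau$. By Carathéodory's theorem it is a nonnegative combination of at most $n^2$ of them. These triples achieve factor one. ∎

## C Proofs of Theorem 4.1 and Corollary 4.1

### C.1 Proof of Theorem 4.1

Apply Lemma 4.3 to a flow attaining $\varphi(G)$. Every $W\succeq0$ satisfying the resulting set obeys

$$\varphi(G)\langle\Pi,W\rangle\le\langle D_{\mathcal F},W\rangle\le\alpha\langle L_{\mathcal F},W\rangle\le\alpha\langle L,W\rangle .$$

This proves the upper bound.

For the lower bound, first let $\alpha<32/31$ and put $\varepsilon=1-1/\alpha<1/32$. By Lemma 4.1, $\lambda_T(G_n)\ge1/\alpha$ requires $|T|\ge\min\{n^2/16,\ n/(1024\varepsilon^2)\}$, and $\varepsilon^{-2}\ge\alpha/(\alpha-1)^2$. If $\alpha\ge32/31$, then $\alpha/(\alpha-1)^2\le1024/\alpha$, and Lemma 4.2 applies.

Since $\lambda\ge\varphi$, replacing $\varphi$ by $\lambda$ can only increase the number of triples required. ∎

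### C.2 Proof of Corollary 4.1

Draw the $2k$ entries independently and uniformly from $\{(x,o,y):x\in X,y\in Y\}$. Let $a(W)$ be the average of $\langle A_\tau,W\rangle$ over this set. By (3) and $|X||Y|\le n^2/4$,

$$f(W)\ge\tfrac2n\langle\Pi,W\rangle-\tfrac12a(W)_+ .$$

Condition on the algorithm's random seed and on the entries it has read. This fixes $W$. At least half of the entries are unread, and each of them is still uniform. By Jensen's inequality, each has expected violation at least $a(W)_+$. Hence

$$\mathbb E\operatorname{viol}(W)\ge\mathbb E\big|\tfrac2n\langle\Pi,W\rangle-1\big|+\tfrac12\mathbb E\,a(W)_+ .$$

Adding the two bounds gives $\mathbb Ef(W)+\mathbb E\operatorname{viol}(W)\ge1$. For every list, Lemma 4.1 gives $\lambda_T(G_n)\le1-\frac1{32}\sqrt{n/(2k)}$. The claim follows because $32\sqrt2<46$. ∎

## D Proof of Theorem 4.2

The upper bound follows from (2) and Theorem 4.1 with $\alpha=C(1+n/N)$.

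For the lower bound, write $b=N$. If $g(b)\le20$, use Lemma 4.2 with $\alpha=n/(200N)$. Otherwise, Section 3.2 provides a graph $H$ with $b$ vertices, at most $C_1b$ edges, and gap $g\triangleq\Phi(H)/\lambda(H)\ge g(b)/4>5$.

Scale the weights so that $h(H)=1$, and hence $\lambda(H)\le2/g$. Choose vectors $u_x$ whose squared distances $d$ satisfy all triangle inequalities and

$$\sum_{x<y}d(x,y)=b^2,\qquad\sum_ew_ed(e)\le\frac{2b}g . \tag{4}$$

We will regularize $H$ and then subdivide its edges. Steps 1 and 3 are standard arguments in the style of Leighton and Rao (1999).

**Step 1: Large sets are spread out.** We claim that every set $R$ with $|R|\ge3b/4$ satisfies

$$\sum_{x<y,\ x,y\in R}d(x,y)\ge b^2/32 . \tag{5}$$

Otherwise some $z\in R$ has $\sum_{x\in R}\rho(x)<b/12$, where $\rho=d(\cdot,z)$. Let $\mu$ be a median of $\rho$ over all vertices. At least $b/4$ vertices of $R$ have $\rho\ge\mu$, so $\mu\le1/3$. The triangle inequality and (4) give $\sum_x\rho(x)\ge b$. Integrating the bound $h(H)=1$ over the level sets of $\rho$ yields

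$$\sum_ew_ed(e)\ge\sum_{xy}w_{xy}|\rho(x)-\rho(y)|\ge\sum_x|\rho(x)-\mu|\ge\frac{2b}3 .$$

This contradicts (4).

**Step 2: Equalizing the edges.** Let $C_2=C_1+2$ and $\eta=1/(16C_2)$. Delete every edge with $w_e<\eta$ or $d(e)>1/(\eta g)$. By (4), the deleted weight is at most $\eta C_2b=b/16$.

Split each remaining edge into $\max\{1,\lceil gw_ed(e)\rceil\}$ parallel copies that share its weight equally. There are at most $C_2b$ copies. Each copy has weight at least $\eta/2$, and its weight times $d(e)$ is at most $1/g$.

**Step 3: Pruning.** Let $\nu(x)$ be one plus the number of copies at $x$, and let $\nu(S)=\sum_{x\in S}\nu(x)$. The total of $\nu$ is at most $3C_2b$. Start with $R$ equal to the whole vertex set. While some $S\subset R$ with $|S|\le|R|/2$ is joined to $R\setminus S$ by copies of total weight less than $\eta\nu(S)/3$, remove $S$ from $R$.

At all times, the removed set has boundary at most $b/16+\eta C_2b=b/8$ in $H$. If its size ever exceeded $b/4$, then at the first such time it would be at most $5b/8$. This would contradict $h(H)=1$. The process therefore ends with $|R|\ge3b/4$.

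**Step 4: The graph $G$.** Let $\ell=\lfloor n/(4C_2b)\rfloor$, which is at least $2$ when $b\le cn$. Replace every copy inside $R$ by a path of $\ell$ edges, each carrying the weight of the copy. Together with $R$, these paths use at most $n/4$ vertices. Attach all other vertices to $R$ as leaves of weight one, as evenly as possible. Each vertex of $R$ receives between $n/(2b)$ and $2n/b$ leaves.

We claim that $\Phi(G)\ge c/\ell$. Take any cut and let $Z$ be a side for which $S=Z\cap R$ has $|S|\le|R|/2$. By Step 3, $w(\partial Z)\ge\eta\nu(S)/3$.

The set $S$, with its incident paths and leaves, has at most $C\ell\nu(S)$ vertices. Every other path or leaf meeting $Z$ has at most $\ell$ vertices in $Z$ and contributes at least $\eta/2$ to $w(\partial Z)$. Hence $|Z|\le C\ell\,w(\partial Z)$, which proves the claim.

**Step 5: Evading $T$.** Let $|T|\le b$. For each subdividing path $\pi$, let $k_\pi$ count its interior vertices that occur in $T$. Then $\sum_\pi k_\pi\le3b$. The path contains a stretch of at least $\ell/(k_\pi+1)$ edges with no interior vertex occurring in $T$.

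Suppose $\pi$ joins $x$ to $y$. Assign $u_x$ to its vertices up to the start of that stretch, assign $u_y$ from the end of the stretch onward, and interpolate linearly in between. Give each leaf the vector of its neighbor.

Every vertex occurring in $T$ receives one of the vectors $u_x$, so the resulting Gram matrix $W$ satisfies $T$. By Step 2,

$$\langle L,W\rangle\le\sum_\pi\frac{k_\pi+1}{g\ell}\le\frac{(C_2+3)b}{g\ell}.$$

Counting only pairs of leaves and using (5),

$$\langle\Pi,W\rangle\ge\frac1n\Big(\frac n{2b}\Big)^2\frac{b^2}{32}=\frac n{128}.$$

Thus $\lambda_T(G)\le Cb/(g\ell n)$. Together with Step 4, this gives $\Phi(G)/\lambda_T(G)\ge c\,(n/N)\,g(N)$. ∎
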